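# Approximate Value Iteration with Options: Replacing the Horizon by the Number of Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mann, Mannor, and Precup (2015) analyzed how long options speed up Fitted Value Iteration. Their speed-up requires pessimistic iterates. When primitive actions remain available, their approximation error is still quadratic in the horizon $H=1/(1-\gamma)$. We give a variant of their algorithm that needs no assumption on its iterates and whose guarantee does not contain $H$. Its approximation, estimation, and convergence errors are controlled by the *decision profile* of an arbitrary comparison policy, which records how likely that policy is to still be making decisions at each stage. The algorithm lowers each iterate by a toll that depends on the stage. We prove lower bounds that match up to logarithmic factors, for every profile, under mild side conditions. In particular, suppose that a good policy makes $N$ decisions in discounted expectation. Then the optimal number of simulator calls is linear in $N$, and an inherent Bellman error $b$ in $L_p$ costs order $(Nb)^{p/(p+1)}$, however many decisions other policies make.

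## 1. Introduction

Fitted Value Iteration (FVI) plans in a large Markov Decision Process (MDP) by estimating Bellman backups at sampled states and fitting a function to them (Munos & Szepesvári, 2008). Every backup adds an error, and these errors accumulate over the horizon. Options (Sutton, Precup, & Singh, 1999) let one decision govern many timesteps. A planner that has good options should therefore need fewer backups and accumulate less error.

Mann, Mannor, and Precup (2015) studied this question for Options Fitted Value Iteration (OFVI). Their main theorem covers the case in which a few long options are added to the primitive actions. We determine how much such options can help.

### 1.1 Motivation

Three difficulties remain in that case. First, the faster convergence is conditional on the iterates lying below the optimal value function, which regression does not guarantee. Second, the long options improve only the convergence term. The approximation term keeps its factor $H^2$, and the sample size remains a high power of $H$. Third, there is no lower bound.

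The underlying obstacle is that a good policy may make few decisions while the computed policy makes many. Small overestimates can attract the planner to a long sequence of primitive actions. Charging for decisions removes this attraction. The charge has to be chosen with care, because a policy can spend its late decisions in a small region where the fit is much worse than average.

### 1.2 Contributions

- We introduce Tolled Options Fitted Value Iteration (TOFVI). With the tolls switched off, it already removes the assumption of pessimistic iterates and reduces the horizon dependence and sample size of OFVI (Proposition 1).
- Our main result, Theorem 1, bounds all three errors by the decision profile of a comparison policy. The algorithm also computes a lower bound on the value of its own policy, which allows it to adapt to an unknown profile without further samples.
- We obtain a sample size linear in the number of decisions $N\le H$ (Corollary 1). The best bound we know for general function classes is linear in $H$ and assumes exact realizability (Xi & Xie, 2026).
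- We prove lower bounds for all adaptive planners (Theorem 2), and so identify the minimax error up to logarithmic factors (Corollary 3).

Section 2 gives background, Section 3 the algorithm and its analysis, and Section 4 the lower bounds. Section 5 discusses earlier work and limitations. The longer proofs are in the appendices.

## 2. Background

Consider an MDP with state space $X$ and discount factor $\gamma\in(0,1)$. We rescale rewards to $[0,1-\gamma]$, so that all values lie in $[0,1]$. Let $\nu$ be the initial distribution and $\mu$ the sampling distribution, and fix $p\in[1,\infty)$. We write $a_+=\max(a,0)$ and make the usual measurability assumptions on suprema and selections.

### 2.1 Semi-Markov Decision Processes

Each state $x$ has a nonempty set $\mathcal O_x$ of at most $A$ options, which may include primitive actions. A simulator call at $(x,o)$ returns an independent outcome $(R,\tau,y)$: the discounted reward, the duration $\tau\ge1$, and the terminal state. Thus $0\le R\le1-\gamma^\tau$. We allow $\tau=\infty$, in which case $\gamma^\tau=0$ and $y$ is immaterial.

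For $V:X\to[0,1]$, the target $R+\gamma^\tau V(y)$ lies in $[0,1]$. Denote its mean by $Q_V(x,o)$ and its standard deviation by $\sigma_V(x,o)$. The Bellman operator is $\mathbb TV(x)=\max_{o\in\mathcal O_x}Q_V(x,o)$.

A policy $\Phi$ selects options and may be randomized and history-dependent. Its value function is $V^\Phi$, and $J(\Phi)=\int V^\Phi d\nu$. Its loss is $\mathcal L_{p,\nu}(\Phi)=\|V^*-V^\Phi\|_{p,\nu}$, where $V^*$ is the optimal value function of the MDP. Let $x_i$ be the state at decision $i$, with $x_1\sim\nu$, and let
$$\Gamma_i=\gamma^{\tau_1+\dots+\tau_{i-1}},\qquad \Gamma_1=1 .$$

### 2.2 Approximate Value Iteration with Options

Let $\mathcal F$ be a class of functions $X\to[0,1]$ that contains $0$. Its inherent Bellman error is
$$b=\sup_{V\in\mathcal F}\inf_{f\in\mathcal F}\|\mathbb TV-f\|_{p,\mu}.$$
Let $\mathcal N(\rho)$ be the supremum, over finitely supported probability measures, of the $L_2$ covering number of $\mathcal F$ at radius $\rho$. We assume it is finite.

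Mann et al. (2015) measure coverage as follows. Under any deterministic Markov policy, consider the probability that the first $m$ options take exactly $t$ steps and end in a set $B$. Suppose it is at most $\hat c_t(m)\mu(B)$, and put
$$\mathbb C=(1-\gamma)^2\sum_{t\ge1}t\gamma^{t-1}\max_{m\le t}\hat c_t(m).$$
When the primitive actions are available, their Theorem 1 states that the loss of OFVI after $K$ iterations is at most
$$2\gamma H^2\mathbb C^{1/p}(b+\alpha)+\varepsilon+2H^2\Big(\gamma^{K+1+(1-\psi)(d-1)\lfloor Z/j\rfloor}\Big)^{1/p}\|V^*-V_0\|_\infty . \tag{1}$$
Here the first $Z$ iterates are assumed pessimistic. It is also assumed that an $\alpha$-optimal option of duration $d$ can be reached within $j$ decisions with probability $1-\psi$. Their sample size is of order $(H^2\mathbb C^{1/p}/\varepsilon)^{2p+2}$ per option and iteration, times a log covering number.

Their parameter $d$ bounds a mean duration, which does not by itself make $\mathbb E\gamma^\tau$ small. An option that lasts $1$ or $2d-1$ steps with equal probability has $\mathbb E\gamma^\tau\ge\gamma/2$. When comparing with (1), we therefore read $d$ as a bound on the duration itself.

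## 3. Tolled Options Fitted Value Iteration

TOFVI alternates a fit with a downward shift. The fit uses many states with few simulator calls each, together with few states with many calls each. This allocation and its empirical Bernstein intervals follow Xi and Xie (2026). We add a tolerance that depends on the number of calls, which lets the fit handle $b>0$.

Fix $\delta\in(0,1)$ and a resolution $\kappa=2^{-L}$, where $L\ge1$ is an integer. For levels $l=1,\dots,L$, set
$$z_l=2^{-l},\qquad m_l=8u/z_l,\qquad n_l=5LDz_l/\kappa,$$
where
$$u=\Big\lceil\log\frac{4AL}{\kappa}\Big\rceil,\qquad D=\Big\lceil\log\frac{2L\,\mathcal N(\kappa/(24AL))^2}{\kappa\delta}\Big\rceil .$$

A *level-$l$ block* at $x$ consists of $m_l$ outcomes of each option in $\mathcal O_x$. Given $V$, let $\hat Q_o$ and $\hat\sigma_o$ be the mean and standard deviation of the empirical distribution of the targets of option $o$. Define
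$$Q_o^\pm=\hat Q_o\pm(\hat\sigma_o\sqrt{z_l}+z_l),\qquad I=\big[\max_oQ_o^-,\ \max_oQ_o^+\big].$$
The penalty of $f$ on this block, at tolerance $\beta$, is
$$r_l(f,V,\beta)=\min\Big\{z_l,\ \big(\operatorname{dist}(f(x),I)-\beta(z_l/\kappa)^{1/p}\big)_+\Big\}.$$

We index iterates by the decision at which they are used, so the iteration runs backwards.

**Algorithm 1 (TOFVI).** The inputs are $\mathcal F,\mu,p,\kappa,\delta$, a number of iterations $K$, and a rule for the tolls $\eta_i\ge0$.

1. For each level $l$, draw $n_l$ independent states from $\mu$ and a level-$l$ block at each. Let $\hat r(f,V,\beta)$ be the sum over levels of the average penalty at that level.
2. Set $V_{K+1}=0$. For $i=K,\dots,1$:
   - Let $\beta_i$ be the least element of $\{\kappa,2\kappa,\dots,1\}$ for which some $f\in\mathcal F$ has $\hat r(f,V_{i+1},\beta_i)\le7\kappa$. Let $f_i$ be such a function.
   - Set $V_i=(f_i-\eta_i)_+$.
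3. Return the following policy $\hat\varphi$. At decision $i\le K$, draw one fresh block of each level at the current state. Find the largest $l$ with $r_l(f_i,V_{i+1},\beta_i)<z_l$, and choose an option that maximizes $Q_o^+$ in that block. If there is no such level, or if $i>K$, choose any option.

The fit always exists, because all penalties vanish at $\beta=1$. For any $K$, planning uses at most
$$40AL^2Du/\kappa=\tilde O(AD/\kappa) \tag{2}$$
simulator calls. Like the greedy policy of OFVI, $\hat\varphi$ looks one option ahead when it acts. This takes at most $16Au/\kappa$ calls per decision. Throughout, a tilde hides logarithmic factors, none of which involves $H$.

We use the following coverage condition.

**Assumption 1.** There are numbers $c_i>0$ such that $\mathbb E^\Phi[\Gamma_i\mathbf 1\{x_i\in B\}]\le c_i\mu(B)$ for every policy $\Phi$, decision $i$, and measurable set $B$.

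Write
$$C_K=\sum_{i\le K}c_i,\qquad C_K'=\sum_{i\le K}c_i/i .$$
If the law of $x_i$ always has density at most $C$ with respect to $\mu$, then $c_i=C$ is valid. The assumption of Mann et al. also suffices, provided that $\nu$ itself is covered.

**Lemma 1.** If $\nu\le c_1\mu$ and $\mathbb C<\infty$, then Assumption 1 holds with $C_K\le c_1+\gamma H^2\mathbb C$ for every $K$.

*Proof.* For fixed $i\ge2$ and $B$, backward induction shows that a deterministic Markov policy maximizes $\mathbb E[\Gamma_i\mathbf 1\{x_i\in B\}]$. Hence we may take $c_i=\sum_{t\ge i-1}\gamma^t\hat c_t(i-1)$. The sum of these numbers is at most $\sum_tt\gamma^t\max_{m\le t}\hat c_t(m)=\gamma H^2\mathbb C$. ∎

### 3.1 Simple Analysis

We first set the tolls to zero, which allows a direct comparison with (1). Let
$$H_K=\sup_{x,\Phi}\sum_{i\le K}\mathbb E_x^\Phi\Gamma_i\le\min(K,H).$$

**Proposition 1.** Suppose Assumption 1 holds, and run TOFVI with $\eta_i=0$. With probability at least $1-\delta$, every policy $\Phi$ satisfies
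$$\mathcal L_{p,\nu}(\hat\varphi)\le\mathcal L_{p,\nu}(\Phi)+4(b+\kappa)H_K^{1-1/p}(32C_K)^{1/p}+64(C_K\kappa)^{1/\max(2,p)}+\big\|\mathbb E^\Phi_{x}\Gamma_{K+1}\big\|_{p,\nu}.$$

The proof is in Appendix A. By Lemma 1, the coefficient of $b$ is $O(H^{1+1/p})$ for fixed $c_1$ and $\mathbb C$, in place of $H^2$. The exponent of $1/\varepsilon$ in the sample size falls from $2p+2$ to $\max(2,p)$. The convergence term depends only on the comparison policy, whether or not the iterates are pessimistic.

However, Proposition 1 pays in full for all $K$ decisions, even if $\Phi$ rarely needs the later ones. The tolls remove this cost.

### 3.2 General Analysis

**Definition 1.** The *decision profile* of $\Phi$ is the nonincreasing sequence $s_i(\Phi)=\mathbb E^\Phi\Gamma_i$. Its *number of decisions* is $N(\Phi)=\sum_{i\ge1}s_i(\Phi)\le H$.

If discounting is viewed as stopping with probability $1-\gamma$ after each timestep, then $s_i(\Phi)$ is the probability that $\Phi$ makes at least $i$ decisions.

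**Assumption 2.** If $f\in\mathcal F$ and $\eta\ge0$, then $(f-\eta)_+\in\mathcal F$.

This holds, for example, for state aggregation and for functions with a given Lipschitz constant. Any class can be enlarged to satisfy it by adding one real parameter, although this may change $b$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, the following holds simultaneously for all $K\ge1$ and all $w_1,\dots,w_K\in(0,1]$. Put $W=\sum_{i\le K}w_i$, and run TOFVI with tolls
$$\eta_i=8\sqrt{\kappa C_K'/W}+\beta_i(32c_i/w_i)^{1/p}. \tag{3}$$
Then, for every policy $\Phi$ with $s_i(\Phi)\le w_i$ for all $i\le K$,
$$\mathcal L_{1,\nu}(\hat\varphi)\le\mathcal L_{1,\nu}(\Phi)+\mathcal E,$$
where
$$\mathcal E=8(b+\kappa)\sum_{i\le K}(32c_i)^{1/p}w_i^{1-1/p}+\Big(64\sqrt{\kappa WC_K'}+1024\,\kappa C_K\Big)+s_{K+1}(\Phi). \tag{4}$$
Moreover, a number $\underline J$, computed from $\nu$ and the output without further simulator calls, satisfies $J(\Phi)-\mathcal E\le\underline J\le J(\hat\varphi)$.

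The proof is in Appendix A. The three parts of (4) have the following meanings.

1. The first is the approximation error. Decision $i$ contributes according to the probability that the comparison policy reaches it.
2. The second is the estimation error. Its leading term depends on the sum of the profile.
3. The third is the convergence error. It is the discount that remains after $K$ decisions of the comparison policy.

Suboptimal options enter only through $\mathcal L_{1,\nu}(\Phi)$, with coefficient one. In (1), their suboptimality $\alpha$ is multiplied by $H^2\mathbb C^{1/p}$. The tolls do not require knowledge of $b$.

The profile need not be known either. One may run step 2 on the same samples for any finite list of pairs $(K,w)$ and keep the run with the largest $\underline J$. That run satisfies the best bound on the list. In particular, list all profiles up to a given length whose entries are powers of two in $[\kappa,1]$. Rounding $s(\Phi)$ upwards, and cutting it where it first falls below $\kappa$, produces a member of this list. The selected policy therefore satisfies (4) with $w=s(\Phi)$ for every $\Phi$ at once, up to a factor $2$ and an additive $\kappa$. The list is long, so this adaptation costs computation, but it costs no samples.

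#### 3.2.1 Abstraction with Few Decisions on Average

**Corollary 1.** In the setting of Theorem 1, suppose $c_i\le C$ for all $i$. Let $N\ge1$, and let $\varepsilon\in(0,1/2]$ satisfy
$$\varepsilon\ge(pC^{1/p}Nb)^{p/(p+1)}.$$
With $\tilde O(ACDN/\varepsilon^2)$ simulator calls, TOFVI returns a policy that, with probability at least $1-\delta$, satisfies $J(\hat\varphi)\ge J(\Phi)-O(\varepsilon)$ for every $\Phi$ with $N(\Phi)\le N$.

*Proof.* Profiles are nonincreasing, so $s_i(\Phi)\le w_i:=\min(1,N/i)$. Take $K=\lceil N/\varepsilon\rceil$, and let $\kappa$ be the largest power of two not exceeding $\varepsilon^2/(CN(1+\log K)^2)$. Then $W\le N(1+\log K)$, $C_K'\le C(1+\log K)$, $CK\kappa\le2\varepsilon$, and $s_{K+1}(\Phi)\le\varepsilon$. Also
$$\sum_{i\le K}w_i^{1-1/p}\le\min\{K,\ pN^{1-1/p}K^{1/p}\},\qquad pN^{1-1/p}K^{1/p}\le pN(2/\varepsilon)^{1/p}.$$
Substitute these into (4), noting that $C\ge c_1\ge1$. ∎

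Treating all $K$ decisions alike, by taking $w_i=1$, would give only an approximation error of order $\sqrt{Nb}$ and a sample size of order $N/\varepsilon^3$.

#### 3.2.2 Augmentation with Scattered Long Options

Suppose $\Phi$ is stationary. Suppose also that, from every state, one of its next $j$ options lasts at least $d$ steps with probability at least $1-\psi$. Put
$$g=\gamma^j\big(\psi+(1-\psi)\gamma^{d-1}\big),\qquad N=j/(1-g).$$

**Corollary 2.** In the setting of Theorem 1, suppose $c_i\le C$ and $p>1$. With $w_i=g^{\lfloor(i-1)/j\rfloor}$,
$$J(\Phi)-J(\hat\varphi)\le O\Big(\tfrac p{p-1}C^{1/p}Nb+\sqrt{CN\kappa(1+\log K)}+CK\kappa\Big)+g^{\lfloor K/j\rfloor}.$$

*Proof.* Conditionally on the past, each group of $j$ decisions has expected discount at most $g$. Hence $s_i(\Phi)\le w_i$ for all $i$, and $W\le N$. Since $1-g^a\ge a(1-g)$ for $a\in(0,1]$, we have $\sum_iw_i^{1-1/p}\le Np/(p-1)$. Apply (4). ∎

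Thus $O(N\log(1/\varepsilon))$ iterations make the last term at most $\varepsilon$. For $\psi=0$, this is the rate in (1) with $Z=K$, without the $p$-th root or the factor $H^2$. If $d\le H$, then $N\le2jH/((1-\psi)d)$. Long options therefore reduce the approximation error and the sample size even when every primitive action remains available.

## 4. Lower Bounds

A *planner* knows $\nu,\mu,\mathcal F$ and $\gamma$, and makes at most $T$ adaptive simulator calls at state-option pairs of its choice. It returns a *lookahead policy*. Such a policy chooses each option, possibly at random, using the planner's output, the decision index, the current state, and the exact outcome distributions of the options at that state. The policies of both OFVI and TOFVI have this form.

**Theorem 2.** Let $C\ge8$, $q\in(0,1]$ and $\varepsilon\in(0,1/4]$. Let $A\ge2$, $M\ge1$ and $k\ge\log_2(C/q)$ be integers, and suppose $\gamma^k\ge1/2$. Put
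$$h=\lfloor\log_2(C/(4q))\rfloor,\qquad \iota=\log_2(C/q)\log(16/\varepsilon).$$
For every planner, and in each of the two cases below, there is a problem with the following properties. It has $A+2$ options per state and satisfies Assumptions 1 and 2 with $c_i=C$. It has a policy $\Phi$ with $s_2(\Phi)\le q$ and $s_{k+1}(\Phi)=0$ such that the planner's policy $\varphi$ satisfies
$$J(\Phi)-\mathbb EJ(\varphi)\ge q\varepsilon/20 .$$

(a) If $T\le2^{-14}MACk/(\iota q\varepsilon^2)$, the problem can be chosen with $b=0$ and $\log\mathcal N(\rho)\le Mh^2+(2h+4)\log(1+1/\rho)$.

(b) For any finite $T$, it can be chosen with $b\le8\iota\varepsilon(q/C)^{1/p}/k$ and $\log\mathcal N(\rho)\le(h+3)\log(1+1/\rho)$.

Every profile dominates rectangular profiles of this kind, and the hardest rectangle determines the minimax error. To state this, fix a nonincreasing sequence $w$ in $[0,1]$. Consider all problems, with any discount factor, that have:

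- at most $A$ options per state;
- Assumptions 1 and 2 with $c_i=C$;
- inherent Bellman error at most $b$;
- $\log\mathcal N(\rho)\le D_0\log(2/\rho)$ for $\rho\le1$.

Let $\mathcal R$ be the smallest worst-case value of $J(\Phi)-\mathbb EJ(\varphi)$ achievable with $T$ calls. The worst case is taken over these problems and over policies with $s(\Phi)\le w$.

**Corollary 3.** Suppose $A\ge4$, $C\ge8$, $D_0\ge8\log_2^2(CT)$, and $w_i=1$ for $i\le\lceil\log_2(CT)\rceil$. Then $\mathcal R=\tilde\Theta(\Psi)$, where
$$\Psi=\sup_{k\ge1}\ \min\Big\{w_k,\ \ bC^{1/p}k\,w_k^{1-1/p}+\sqrt{k\,w_k\,ACD_0/T}\Big\}.$$
The hidden factors are polylogarithmic in $A,C,D_0,T$ and, when $b>0$, in $1/b$.

Both results are proved in Appendix B. For $w_k=\min(1,N/k)$, the formula gives, up to truncation at $1$,
$$(C^{1/p}Nb)^{p/(p+1)}+\sqrt{ACD_0N/T}.$$
The comparison policies in the corresponding lower bounds have $N(\Phi)\le1+qk\le1+N$. Hence both the exponent $p/(p+1)$ and the sample size in Corollary 1 are optimal.

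## 5. Discussion

We have shown that the difficulty of fitted planning with options is determined by how many decisions a good policy makes. Other policies matter only through coverage.

The closest statistical result is that of Xi and Xie (2026). For primitive actions and a finite class containing $Q^*$, they obtain $\tilde O(CH\log(|\mathcal F|/\delta)/\varepsilon^2)$ simulator calls, where $C$ is a state-action coverage coefficient. They also show that the factor $H$ is necessary in that setting. The testing of candidates by empirical Bernstein intervals (Maurer & Pontil, 2009) at many sample sizes is theirs, and we claim no improvement when $N$ is of order $H$ and $b=0$. Their theorem needs only realizability, whereas ours uses the inherent Bellman error, as OFVI does. Our additions are the replacement of $H$ by the decision profile, the sharp cost of $L_p$ approximation error, and lower bounds that match jointly in the profile, coverage, number of options, and dimension.

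Executing the iterates' policies in reverse order is due to Scherrer and Lesner (2012). A constant deliberation cost was used by Harb, Bacon, Klissarov, and Precup (2018) to encourage long options. Subtracting penalties from backups is the basis of pessimistic value iteration (Jin, Yang, & Wang, 2021). Our Lemma 5 is a stage-dependent form of the total variance argument of Azar, Munos, and Kappen (2013).

For finite state spaces, statistical benefits of options were established online by Fruit and Lazaric (2017) and offline by Hu and Leung (2023). Chen, Tirinzoni, Pirotta, and Lazaric (2023) study the related role of the optimal policy's hitting time in tabular shortest path problems. Deng and Hanna (2026) analyze fitted evaluation of a given hierarchical policy.

Our results have limitations. They concern a modified algorithm whose policy uses a decision counter. The fit is nonconvex in general, and we do not bound its running time. We count option calls, and do not count the primitive steps inside them. Finally, Theorem 1 uses Assumption 2 and known bounds $c_i$, and it controls the $\nu$-average loss. Proposition 1 needs neither and controls the $L_p$ loss, but it does not have the sharp dependence on the profile.

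## Appendix A. Proofs of Proposition 1 and Theorem 1

Section A.1 bounds the error of one fit. Section A.2 propagates these errors along a trajectory. Sections A.3 and A.4 integrate the resulting pointwise bounds.

### A.1 Bounding the Error of a Fit

Call a level-$l$ block at $x$ *good for $V$* if, for every $o\in\mathcal O_x$,
$$Q-2\sigma\sqrt z-2z\le Q_o^-\le Q\le Q_o^+\le Q+2\sigma\sqrt z+2z, \tag{5}$$
where $Q=Q_V(x,o)$, $\sigma=\sigma_V(x,o)$ and $z=z_l$. For a good block, $\mathbb TV(x)\in I$.

**Lemma 2.** For fixed $V$ and $x$, a block is good with probability at least $1-\kappa/L$.

*Proof.* We use Bernstein's inequality (Boucheron, Lugosi, & Massart, 2013, Section 2.8). The mean of $m$ independent copies of a $[0,1]$-valued variable with variance $v$ is within $\sqrt{2vu/m}+u/(3m)$ of its expectation, except with probability $2e^{-u}$.

Fix an option with target $G$. Let $e=|\hat Q_o-Q|$, and let $S=\hat\sigma_o^2+e^2$ be the sample mean of $(G-Q)^2$. The variable $(G-Q)^2$ has mean $\sigma^2$ and variance at most $\sigma^2$. Since $u/m_l=z/8$, except with probability $4e^{-u}$ both $e$ and $|S-\sigma^2|$ are at most $\sigma\sqrt z/2+z/24$.

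On this event, $S\le(\sigma+\sqrt z/4)^2$ and $(\sigma-\sqrt z/4)^2\le S+5z/48$. Therefore
$$\hat\sigma_o\le\sigma+\sqrt z/4,\qquad \sigma\le\hat\sigma_o+e+0.6\sqrt z .$$
Substituting the second inequality into the bound on $e$, and using $z\le1$, gives $e\le\hat\sigma_o\sqrt z+z$. The first gives $e+\hat\sigma_o\sqrt z+z\le2\sigma\sqrt z+2z$. Together these prove (5). A union bound over options gives failure probability at most $4A\exp(-u)\le\kappa/L$. ∎

Let $\bar r(f,V,\beta)=\sum_l\mathbb E\,r_l(f,V,\beta)$, where the expectation is over $x\sim\mu$ and a fresh block at $x$.

**Lemma 3.** With probability at least $1-\delta$, the following holds for every $V\in\mathcal F$. If the fit in step 2 is applied to $V$ and returns $(f,\beta)$, then $\beta\le b+\kappa$ and $\bar r(f,V,\beta)\le15\kappa$.

*Proof.* We begin with a uniform deviation bound, using offset symmetrization (see Liang, Rakhlin, & Sridharan, 2015). Let $\mathcal G$ be a class of $[0,1]$-valued functions. Suppose that on any $2n$ points it has an empirical $L_1$ cover of radius $\varrho$ by at most $M$ such functions. Write $P_n$ for the average over $n$ independent draws from $P$. We claim that each of
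$$\sup_g(P_ng-2Pg),\qquad\sup_g(Pg-2P_ng)$$
is at most $4\varrho+\frac9{4n}\log(M/\delta')$ with probability at least $1-\delta'$.

Let $Y$ be either supremum and put $t=4/9$. Introduce an independent second sample, and write $g_j,g_j'$ for the values of $g$ on the two samples. Jensen's inequality and random exchanges of pairs give
$$\mathbb E\exp(tnY)\le\mathbb E\sup_g\exp\Big(t\sum_j\big[\tfrac32\epsilon_j(g_j-g_j')-\tfrac12(g_j+g_j')\big]\Big),$$
where the $\epsilon_j$ are independent uniform signs. Passing to the cover changes the sum by at most $4n\varrho$. For a member of the cover, the expectation over signs is at most
$$\exp\Big(\sum_j\big[\tfrac98t^2(g_j-g_j')^2-\tfrac t2(g_j+g_j')\big]\Big)\le1 .$$
Thus $\mathbb E\exp(tnY)\le M\exp(4tn\varrho)$, and Markov's inequality proves the claim.

We apply the claim to the functions $r_l(f,V,\beta)/z_l$, with $f,V\in\mathcal F$ and $\beta$ on the grid. Put $\rho=\kappa/(24AL)$. Given $2n_l$ blocks, cover $f$ at radius $\rho$ on their starting states, and cover $V$ at radius $\rho$ on all their terminal states.

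Replacing $V$ by $V'$ changes each of $\hat Q_o$ and $\hat\sigma_o$ by at most the empirical $L_2$ distance between $V$ and $V'$ on that option's terminal states. The endpoints of $I$ therefore move by at most twice the sum of these distances over options. By Jensen's inequality, the average change in the penalty is at most $\rho+2A\rho\le3A\rho$. Hence we may take $\varrho=3A\rho/z_l$ and $M=\mathcal N(\rho)^2/\kappa$.

With $\delta'=\delta/(2L)$, the additive error for $r_l$ is at most $12A\rho+9z_lD/(4n_l)\le\kappa/L$. Summing over levels shows that, with probability at least $1-\delta$,
$$\hat r\le2\bar r+\kappa\quad\text{and}\quad\bar r\le2\hat r+\kappa\qquad\text{for all }(f,V,\beta). \tag{6}$$
The second inequality gives $\bar r\le15\kappa$ for every accepted fit.

It remains to bound the tolerance, and we may assume $b<1$. Let $\beta$ be the least grid point strictly above $b$, and choose $f\in\mathcal F$ with $\|f-\mathbb TV\|_{p,\mu}\le\beta$. On a good block, the penalty vanishes unless
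$$z_l<\kappa\,|f(x)-\mathbb TV(x)|^p/\beta^p .$$
The numbers $z_l$ that satisfy this inequality sum to at most twice its right side. Good blocks therefore contribute at most $2\kappa$ to $\bar r$. By Lemma 2, the other blocks contribute at most $\kappa$. Now (6) gives $\hat r\le7\kappa$, so this $\beta\le b+\kappa$ is feasible. ∎

From now on we fix a training sample for which Lemma 3 holds. This event does not depend on $K$ or on the tolls. All iterates lie in $\mathcal F$, either because the tolls are zero or by Assumption 2.

**Lemma 4.** For each $i\le K$ there is a variable $\zeta_i\in[\kappa,1]$, determined by the state $x$ and the fresh blocks of step 3, with the following properties. Its mean for $x\sim\mu$ is at most $32\kappa$. With
$$E_i(o)=2\sigma_{V_{i+1}}(x,o)\sqrt{\zeta_i}+3\zeta_i+\beta_i(\zeta_i/\kappa)^{1/p},$$
the chosen option $\hat o$ and every option $o\in\mathcal O_x$ satisfy
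$$f_i(x)-Q_{V_{i+1}}(x,\hat o)\le E_i(\hat o),\qquad Q_{V_{i+1}}(x,o)-f_i(x)\le E_i(o). \tag{7}$$

*Proof.* Let $l$ be the level selected in step 3. If there is none, put $l=0$ and $z_0=1$. Set $\zeta_i=z_l$ if all $L$ blocks are good for $V_{i+1}$, and $\zeta_i=1$ otherwise.

If $l<L$, then level $l+1$ has penalty $z_l/2$. So in all cases $z_l\le\kappa+2\sum_{l'}r_{l'}$. By Lemmas 2 and 3, the mean of $\zeta_i$ is at most $\kappa+30\kappa+\kappa$.

If $\zeta_i=1$, then (7) is trivial. Otherwise the selected block is good, and $\operatorname{dist}(f_i(x),I)<z_l+\beta_i(z_l/\kappa)^{1/p}$. The upper endpoint of $I$ is $Q^+_{\hat o}$, and the lower endpoint is at least $Q^-_o$. Thus (7) follows from (5). ∎

Along the trajectory of any other policy, define $\zeta_i$ by drawing auxiliary blocks at $x_i$, which that policy ignores. Given the history, the conditional mean of $\zeta_i$ is a function of $x_i$ alone. Assumption 1 therefore gives, for $\hat\varphi$ and for every other policy,
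$$\mathbb E[\Gamma_i\zeta_i]\le32c_i\kappa . \tag{8}$$

### A.2 Bounding the Pointwise Propagation Error

The next lemma absorbs the variance terms in (7) into a quadratic potential. The curvature of the potential may increase from one decision to the next, and the tolls pay for the increase.

**Lemma 5.** Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_K\le1/2$, and define
$$\Delta_i=\lambda_i-\lambda_{i-1},\qquad e_i=\frac{\Delta_i}2+\frac{4\zeta_i}{\lambda_i}+\beta_i(\zeta_i/\kappa)^{1/p}.$$
For every state $x$ and policy $\Phi$,
$$V_1(x)-V^{\hat\varphi}(x)\le2\,\mathbb E_x^{\hat\varphi}\sum_{i\le K}\Gamma_i(e_i-\eta_i)_+, \tag{9}$$
$$V^\Phi(x)-V_1(x)\le2\,\mathbb E_x^{\Phi}\sum_{i\le K}\Gamma_i(e_i+\eta_i)+\mathbb E_x^\Phi\Gamma_{K+1}. \tag{10}$$

*Proof.* Let $U_\lambda(v)=v-\lambda v(1-v)$ and $v_i=V_i(x_i)$. Condition on everything up to and including the blocks and the choice of option at decision $i$, and denote this conditional expectation by $\mathbb E_i$. Write $\lambda=\lambda_i$. Let $G=R_i+\gamma^{\tau_i}v_{i+1}$ have conditional mean $Q$ and variance $\sigma^2$. Then
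$$\mathbb E_iU_{\pm\lambda}(G)=U_{\pm\lambda}(Q)\pm\lambda\sigma^2 . \tag{11}$$

The target $G$ is a convex combination of $R_i/(1-\gamma^{\tau_i})\in[0,1]$ and $v_{i+1}$. On $[0,1]$, the function $U_\lambda$ is convex and below the identity, while $U_{-\lambda}$ is concave and above it. Therefore
$$U_\lambda(G)\le R_i+\gamma^{\tau_i}U_\lambda(v_{i+1}),\qquad U_{-\lambda}(G)\ge R_i+\gamma^{\tau_i}U_{-\lambda}(v_{i+1}). \tag{12}$$
Also, $2\sigma\sqrt{\zeta_i}\le\lambda\sigma^2/2+2\zeta_i/\lambda$ and $3\zeta_i\le2\zeta_i/\lambda$. So for the option taken,
$$E_i\le\lambda\sigma^2/2+e_i-\Delta_i/2 . \tag{13}$$

Consider first $\hat\varphi$. We claim that
$$U_{\lambda_{i-1}}(v_i)\le\mathbb E_iU_\lambda(G)+2(e_i-\eta_i)_+ . \tag{14}$$
If $v_i=0$, the left side is zero and the right side is nonnegative. Otherwise $v_i=f_i(x_i)-\eta_i$, and (7) and (13) give
$$v_i+\Delta_i/2-Q\le\lambda\sigma^2/2+(e_i-\eta_i)_+ .$$
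We have $v_i+\Delta_i/2\le5/4$, and the derivative of $U_\lambda$ lies in $[1/2,2]$ on $[0,5/4]$. Hence
$$U_{\lambda_{i-1}}(v_i)\le U_\lambda(v_i)+\Delta_i/4\le U_\lambda(v_i+\Delta_i/2)\le U_\lambda(Q)+\lambda\sigma^2+2(e_i-\eta_i)_+ .$$
By (11), this is (14).

Combine (14) with (12), multiply by $\Gamma_i$, take expectations, and sum over $i\le K$. The potential terms telescope, with $U_0(v_1)=V_1(x)$ and $v_{K+1}=0$. Rewards after decision $K$ are nonnegative, so (9) follows.

For $\Phi$, use $v_i\ge f_i(x_i)-\eta_i$ together with (7) and (13) to obtain
$$(Q-v_i)_+\le\lambda\sigma^2/2+e_i-\Delta_i/2+\eta_i .$$
The derivative of $U_{-\lambda}$ lies in $[0,2]$ on $[0,1]$. Thus (11) gives
$$\mathbb E_iU_{-\lambda}(G)\le U_{-\lambda}(v_i)+2(e_i+\eta_i)-\Delta_i\le U_{-\lambda_{i-1}}(v_i)+2(e_i+\eta_i).$$
Apply (12) and telescope again. Rewards after decision $K$ contribute at most $\Gamma_{K+1}$, which proves (10). ∎

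### A.3 Proof of Proposition 1

For $\pi\in\{\hat\varphi,\Phi\}$, define
$$Z_\pi(x)=\mathbb E_x^\pi\sum_{i\le K}\Gamma_i\zeta_i,\qquad B_\pi(x)=\mathbb E_x^\pi\sum_{i\le K}\Gamma_i\beta_i(\zeta_i/\kappa)^{1/p}.$$
Let $Z=Z_{\hat\varphi}+Z_\Phi$ and $B=B_{\hat\varphi}+B_\Phi$. Add (9) and (10), with zero tolls and $\lambda_1=\dots=\lambda_K=\lambda$. This gives
$$V^\Phi(x)-V^{\hat\varphi}(x)\le2\lambda+8Z(x)/\lambda+2B(x)+\mathbb E_x^\Phi\Gamma_{K+1}.$$
The parameter $\lambda$ appears only in the analysis, so it may depend on $x$. If $Z(x)\le1/16$, choose $\lambda=2\sqrt{Z(x)}$. Otherwise, use that the left side is at most $1$. In both cases,
$$V^\Phi(x)-V^{\hat\varphi}(x)\le8\min\{1,\sqrt{Z(x)}\}+2B(x)+\mathbb E_x^\Phi\Gamma_{K+1}.$$

By (8), $\int Z_\pi\,d\nu\le32C_K\kappa$. It follows that
$$\|\min\{1,\sqrt Z\}\|_{p,\nu}\le(64C_K\kappa)^{1/\max(2,p)}\le8(C_K\kappa)^{1/\max(2,p)}.$$
Hölder's inequality gives $B_\pi\le(b+\kappa)H_K^{1-1/p}(Z_\pi/\kappa)^{1/p}$, and so
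$$\|B_\pi\|_{p,\nu}\le(b+\kappa)H_K^{1-1/p}(32C_K)^{1/p}.$$
Add $V^*-V^\Phi$ to both sides of the pointwise bound. The left side becomes nonnegative, and Minkowski's inequality completes the proof. ∎

### A.4 Proof of Theorem 1

Set
$$\theta=16\sqrt{\kappa C_K'/W},\qquad\lambda_i=\min(\theta i,1/2),\qquad a_i=32c_i/w_i .$$
The tolls (3) are then $\eta_i=\theta/2+\beta_ia_i^{1/p}$. We have $\Delta_i\le\theta$ and $1/\lambda_i\le2+1/(\theta i)$.

For $v\ge0$ and $a>0$, considering $v\le a$ and $v>a$ separately shows that $v^{1/p}\le a^{1/p}+a^{1/p-1}v$. Taking $v=\zeta_i/\kappa$ and $a=a_i$ gives
$$(e_i-\eta_i)_+\le\Big(8+\frac4{\theta i}+\frac{\beta_ia_i^{1/p-1}}\kappa\Big)\zeta_i .$$
Let
$$\Lambda=\sum_{i\le K}\beta_ia_i^{1/p}w_i=\sum_{i\le K}\beta_i(32c_i)^{1/p}w_i^{1-1/p}.$$
By (8), every policy, whatever its own profile, satisfies
$$\mathbb E\sum_{i\le K}\Gamma_i(e_i-\eta_i)_+\le P:=256\,\kappa C_K+8\sqrt{\kappa WC_K'}+\Lambda . \tag{15}$$

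Define $\underline J=\int V_1\,d\nu-2P$. Then (9) and (15) give $\underline J\le J(\hat\varphi)$.

For the comparison policy, use $e_i+\eta_i\le(e_i-\eta_i)_++2\eta_i$ and
$$\sum_{i\le K}s_i(\Phi)\eta_i\le\sum_{i\le K}w_i\eta_i=8\sqrt{\kappa WC_K'}+\Lambda .$$
Inequalities (10) and (15) now yield
$$\begin{aligned}J(\Phi)-\underline J&\le4P+32\sqrt{\kappa WC_K'}+4\Lambda+s_{K+1}(\Phi)\\&=8\Lambda+64\sqrt{\kappa WC_K'}+1024\,\kappa C_K+s_{K+1}(\Phi).\end{aligned}$$
Since $\beta_i\le b+\kappa$, this is at most $\mathcal E$. Finally, $\mathcal L_{1,\nu}(\hat\varphi)-\mathcal L_{1,\nu}(\Phi)=J(\Phi)-J(\hat\varphi)$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 3

Hiding a better action at a leaf of a tree is a standard device (Domingues, Ménard, Kaufmann, & Valko, 2021). So is the change of measure below (Auer, Cesa-Bianchi, Freund, & Schapire, 2002). We use many trees with random restarts, which keeps a small function class closed under backups.

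### B.1 Proof of Theorem 2

**The problems.** The hypotheses give $h\ge1$, $k\ge h+2$, and $C/(8q)\le2^h\le C/(4q)$. Put
$$n=\Big\lfloor\frac{k-1}{h+1}\Big\rfloor\ge1,\qquad\xi=\min\Big\{1,\frac{\log(16/\varepsilon)}n\Big\}.$$
Then $(1-\xi)^n\le\varepsilon/16$. Since $k\le2n(h+1)$, we also have $\xi\le2\iota/k$.

The states are the nodes of $M$ complete binary trees of height $h$, together with two absorbing states $\oplus$ and $\ominus$. The reward is $1-\gamma$ at $\oplus$ and zero elsewhere.

There are $A$ ordinary actions. At an inner node, the first leads to the left child and the others lead to the right child. At a leaf, an ordinary action leads to a uniformly random root with probability $1-\xi$, and to each absorbing state with probability $\xi/2$. The exception is one hidden leaf-action pair in each tree. For that pair, the probabilities of $\oplus$ and $\ominus$ are $\xi(1/2+\varepsilon)$ and $\xi(1/2-\varepsilon)$.

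One further action, *quit*, leads from every tree node to $\ominus$. The only long option repeats *quit* forever. Giving this option a small termination probability would change the profile below by an arbitrarily small amount.

The distribution $\nu$ puts mass $q$ uniformly on the roots and the rest on $\ominus$. The distribution $\mu$ puts mass $1/2$ uniformly on the tree nodes and $1/4$ on each absorbing state. At any decision and under any policy, a given tree is occupied with probability at most $q/M$. Each node has $\mu$-mass at least $1/(M2^{h+2})$. Assumption 1 therefore holds with $c_i=C$.

Let $\Phi$ walk to the hidden leaf of its current tree and play the hidden action. Call these $h+1$ decisions a *round*. The policy switches to the long option as soon as it is in an absorbing state or has completed $n$ rounds. Thus $s_2(\Phi)\le q$ and $s_{k+1}(\Phi)=0$.

**The function classes.** For (a), let $\mathcal F$ consist of the $[0,1]$-valued functions of the following form. The values at $\oplus$ and $\ominus$ are arbitrary. At each depth $t$, one node of each tree is marked. The function equals $a_t$ on the unmarked nodes of that depth and $a_t'\ge a_t$ on the marked nodes.

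This class satisfies Assumption 2 and does not depend on the hidden pairs. There are at most $2^{Mh(h+1)/2}$ markings and $2h+4$ real parameters, which gives the stated covering bound.

The class is also closed under $\mathbb T$. At an inner depth, the marks of $\mathbb Tf$ are the parents of the marks of $f$. At the leaves, $\mathbb Tf$ is constant except for a common increase, between $0$ and $\xi\varepsilon$, at the hidden leaves. The action *quit* and the long option only take a maximum with a constant. Hence $b=0$.

For (b), use the subclass with $a_t'=a_t$, which has $h+3$ real parameters. Here $\mathbb Tf$ differs from a member of the class only at the hidden leaves. These have total $\mu$-mass at most $2^{-h-1}\le4q/C$. Therefore
$$b\le\xi\varepsilon(4q/C)^{1/p}\le8\iota\varepsilon(q/C)^{1/p}/k .$$
Neither bound in (b) depends on $M$, so in that case we take $M$ as large as needed. In both cases we then have
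$$T\le MA2^h/(768\,\xi\varepsilon^2). \tag{16}$$

**Finding the hidden leaves.** Draw the hidden pairs independently and uniformly. Let $P_t$ be the probability that the returned policy reaches a hidden leaf when it starts round $t$ at a uniformly random root. We show that $\mathbb EP_t\le3/4$.

Fix one tree and the hidden pairs of all other trees. Halt the planner if it is about to exceed $8T/M$ calls in this tree. Let $\pi(y)$ be the probability that its policy, started at this tree's root in round $t$, reaches the leaf $y$. Set $\pi=0$ if the planner was halted. Outcome distributions at inner nodes do not depend on the hidden pairs. So $\pi$ is a function of the planner's transcript and random seed, even though the policy has lookahead.

Let $\mathbb P_0$ be the law of this transcript and seed when the tree has no hidden pair. Under $\mathbb P_0$, the mean of $\pi(y)$, averaged over leaves, is at most $2^{-h}\le1/2$. Hiding a pair changes only the calls at that pair. Each such call contributes relative entropy
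$$-\tfrac\xi2\log(1-4\varepsilon^2)\le3\xi\varepsilon^2 .$$
By the chain rule, the relative entropy of $\mathbb P_0$ with respect to the law with a hidden pair, averaged over the $A2^h$ pairs, is at most $24\xi\varepsilon^2T/(MA2^h)$. By (16), this is at most $1/32$. Pinsker's and Jensen's inequalities then bound the average total variation distance by $1/8$. Hence $\pi$, evaluated at the hidden leaf, has mean at most $5/8$.

The original planner exceeds $8T/M$ calls in at most $M/8$ trees. Averaging over trees gives $\mathbb EP_t\le5/8+1/8=3/4$.

**The loss.** Put $\omega_t=\xi(1-\xi)^{t-1}\gamma^{t(h+1)}$. Any policy starts round $t$ with probability at most $q(1-\xi)^{t-1}$, and it then starts at a uniform root. Therefore
$$J(\Phi)=q\sum_{t\le n}\omega_t(\tfrac12+\varepsilon),\qquad J(\varphi)\le q\sum_{t\le n}\omega_t(\tfrac12+\varepsilon P_t)+q(1-\xi)^n .$$
Since $\gamma^k\ge1/2$ and $(1-\xi)^n\le1/64$, we have $\sum_{t\le n}\omega_t\ge63/128$. The average gap is thus at least
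$$q\varepsilon\Big(\frac{63}{512}-\frac1{16}\Big)\ge\frac{q\varepsilon}{20}.$$
Some choice of hidden pairs attains this average. ∎

### B.2 Proof of Corollary 3

**Upper bound.** Take $\delta=1/(2T)$, and let $\kappa\le1/2$ be the smallest power of two for which (2) is at most $T$. If there is none, then $T=\tilde O(AD_0)$ and $\Psi=\tilde\Omega(1)$, so the claim is trivial. Otherwise $1/T\le\kappa=\tilde O(AD_0/T)$. Put
$$g_k=bC^{1/p}k\,w_k^{1-1/p}+\sqrt{k\,w_kC\kappa},\qquad\Psi'=\sup_k\min(w_k,g_k)=\tilde O(\Psi).$$
Let $K$ be the largest integer such that $w_k>0$ and $g_k\le w_k$ for all $k\le K$. These conditions force $kC\kappa\le w_k$, so $K\le T$. By maximality, $w_{K+1}\le\Psi'$. If $K=0$, then $\Psi'=1$ and there is nothing to prove.

For $k\le K$ we have $g_k\le\Psi'$. Consequently,
$$bC^{1/p}\sum_{k\le K}w_k^{1-1/p}\le\Psi'(1+\log K),\qquad C\kappa W\le\Psi'^2(1+\log K),$$
and $CK\kappa\le\sqrt{Kw_KC\kappa}\le\Psi'$. Theorem 1 gives a gap of $O(\Psi'(1+\log K))$. The failure event adds at most $1/T\le\Psi$ to its expectation.

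**Lower bound.** Let $k_0=\lceil\log_2(CT)\rceil$. In the supremum that defines $\Psi$, the term at $k_0$ is at least $1/T$ and dominates all earlier terms. So some $k\ge k_0$ with $w_k\ge1/T$ attains at least $\Psi/2$.

Apply Theorem 2 with this $k$, with $q=w_k$, with $A-2$ ordinary actions, and with $\gamma^k\ge1/2$. In case (a), take $M=\lfloor D_0/(8h^2)\rfloor\ge1$. The problems in both cases satisfy the required covering bound, and their comparison policies satisfy $s(\Phi)\le w$.

Choose the largest $\varepsilon\le1/4$ allowed by the budget $T$ in case (a), and by the error bound $b$ in case (b), which is needed only if $b>0$. The resulting lower bounds are
$$\tilde\Omega\Big(\min\big\{q,\sqrt{kqACD_0/T}\big\}\Big)\qquad\text{and}\qquad\tilde\Omega\Big(\min\big\{q,\ bC^{1/p}kq^{1-1/p}\big\}\Big).$$
The larger of the two is $\tilde\Omega(\Psi)$. ∎
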